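\documentclass{article}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\usepackage{hyperref}
\theoremstyle{change}
\newtheorem{definition}{Definition:}[section]
\newtheorem{proposition}[definition]{Proposition:}
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{lemma}[definition]{Lemma:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[definition]{Remark:}}

\newenvironment{proof}{\noindent{\bf Proof:}}{\hspace*{\fill}$\Box$\medskip}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\XC}{\mathcal{X}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bu}{\mathbf{u}}

\begin{document}

\title{Control sets of one-input linear systems on the group of proper motions: a short proof}
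\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ayala, Da Silva and Otero Robles described the controllability and the control sets of one-input linear control systems on $SE(2)$ that satisfy the Lie algebra rank condition, the control range being a compact interval around zero. We give a short, self-contained proof of their whole theorem. After the system is rewritten as a Dubins car in a wind, the analysis reduces to the intermediate value theorem and the triangle inequality for an integral.
\end{abstract}

\section{Introduction}

A control system is controllable when every state can be steered to every other one. When this fails, one looks for its control sets, the maximal regions in which such steering is possible approximately. For a linear control system on a Lie group, both questions are closely tied to the spectrum of the drift.

On the group $SE(2)$ of proper motions of the plane, the relevant part of the drift is a $2\times2$ matrix $A$. Consider systems with one input, ranging in a compact interval around zero, that satisfy the Lie algebra rank condition. Ayala, Da Silva and Otero Robles \cite[Theorem 4.1]{ADO} showed that there are infinitely many control sets with empty interior if $\det A=0$. If $\det A\neq0$, exactly one control set has nonempty interior, and it is compact, the whole group, or open, according as $\tr A$ is negative, zero, or positive. In the last case they also found control sets in its boundary, provided the control can match the rotation speed of $A$. The precise statement is Theorem \ref{main} below.

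Later work has gone towards greater generality. Da Silva, Grama and Otero Robles \cite{DGO} treat the solvable nonnilpotent groups of dimension three, and refer to \cite{ADO} for the finer analysis on $SE(2)$. Da Silva \cite{DS} proves existence and uniqueness of a control set with nonempty interior on solvable groups, under the rank condition and a compactness hypothesis, using accessibility theory and induction on the dimension. Da Silva and Duman \cite{DD} study $SE(3)$.

The purpose of this note is a simpler proof of the theorem of \cite{ADO}. For $\det A\neq0$ we put the system in the form
$$\dot t=u,\qquad \dot z=az+\rme^{it},\qquad (t,z)\in S^1\times\C.$$
This is a Dubins car, with heading $t$ and unit speed, carried by the linear wind $az$ (see \cite{BT} for this model in a constant wind). The long steps of the original proof are then replaced as follows.
\begin{itemize}
\item The invariant disc is obtained in \cite[Lemma 3.3 and Proposition 3.4]{ADO} from a detailed study of an auxiliary function. Here it follows from $|\rme^{it}|=1$, in one line. The same line separates the one-point control sets on the boundary from each other.
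\item The Jacobian computation of \cite[Proposition 3.5]{ADO} and the inductive construction of trajectories for $\tr A=0$ both give way to connectedness arguments, which use only two control values.
\item Neither the curve of equilibria nor the control sets of the associated planar system have to be studied. We only lift the two orbits of one point.
\end{itemize}
No accessibility or controllability theorem is invoked, and no Lie bracket is computed.

Several ideas are retained from \cite{ADO}: the passage to a planar system, the invariant disc itself, half-turns about two equilibria, the adjustment of the angle over an equilibrium, and the two monotone functions of Section 4. Our first change of variables is also in \cite[Proposition 2.10]{DGO}. The two lemmas of Section 2.1 are standard; compare \cite[Remark 2.4]{DGO} and \cite[Section 3.2]{CK}. Everything we use from these sources is proved below.

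\section{Preliminaries}

We fix the notation, record two general facts on control sets, and derive the normal form.

\subsection{Orbits and control sets}

Consider a system $\dot x=f_0(x)+uf_1(x)$ on a manifold $M$, where $u\in\Omega=[u^-,u^+]$ and $u^-<0<u^+$. Let $\UC$ be the set of piecewise constant functions $\R\to\Omega$. The solutions $\varphi(s,x,\bu)$ of all our systems exist for every $s\in\R$, and each map $\varphi(s,\cdot,\bu)$ is a diffeomorphism. The \emph{positive} and \emph{negative orbits} of $x$ are
$$\OC^\pm(x)=\{\varphi(\pm s,x,\bu);\ s\geq0,\ \bu\in\UC\}.$$
The system is \emph{controllable} if $\OC^+(x)=M$ for all $x$. It satisfies the \emph{Lie algebra rank condition} (LARC) if $f_0$, $f_1$ and their iterated brackets span every tangent space. In that case $f_0$ and $f_1$ cannot both be tangent to a submanifold of lower dimension.

\begin{definition}\label{control}
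A control set is a nonempty set $D\subset M$ that is maximal among the sets such that
\begin{enumerate}
\item each $x\in D$ has a forward trajectory $\varphi([0,\infty),x,\bu)$ contained in $D$;
\item $D\subset\overline{\OC^+(x)}$ for each $x\in D$.
\end{enumerate}
\end{definition}

By concatenation and continuity, $\OC^+(x)$ and its closure are invariant in positive time, and $\OC^-(x)$ is invariant in negative time. So the relation $y\in\overline{\OC^+(x)}$ is transitive, and properties 1 and 2 pass to any union of sets with a common point. Hence distinct control sets are disjoint, and every equilibrium or periodic orbit of a constant control lies in a control set.

\begin{lemma}\label{monotone}
Let $V:M\to\R$ be continuous, and either nonincreasing along all trajectories or nondecreasing along all trajectories. Then $V$ is constant on each control set.
\end{lemma}

\begin{proof}
Say $V$ is nonincreasing. Then $V\leq V(x)$ on $\overline{\OC^+(x)}$, so any two points $x,y$ of a control set satisfy $V(y)\leq V(x)\leq V(y)$.
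\end{proof}

\begin{lemma}\label{formula}
If $x$ lies on a periodic orbit and $\OC^+(x)$, $\OC^-(x)$ are open, then $\CC=\overline{\OC^+(x)}\cap\OC^-(x)$ is a control set with nonempty interior.
\end{lemma}

\begin{proof}
The set $\CC$ is a neighborhood of $x$. Steer $y\in\CC$ to $x$ and then follow the periodic orbit. This trajectory stays in $\CC$, and it shows that $\CC\subset\overline{\OC^+(x)}\subset\overline{\OC^+(y)}$. Now let $D\supset\CC$ have property 2 and let $y\in D$. Then $y\in\overline{\OC^+(x)}$, and $\OC^+(y)$ meets the neighborhood $\OC^-(x)$ of $x$. Thus $y\in\CC$.
\end{proof}

\subsection{Linear control systems on $SE(2)$}

Write $SE(2)=S^1\times\C$, where $S^1=\R/2\pi\Z$, with the product $(t_1,v_1)(t_2,v_2)=(t_1+t_2,v_1+\rme^{it_1}v_2)$. As in \cite{ADO}, a (one-input) \emph{linear control system} (LCS) is
\begin{equation}
\dot g=\XC(g)+uY(g),\qquad u\in\Omega, \tag{$\Sigma_{SE(2)}$}
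\end{equation}
where the linear vector field $\XC$, called the drift, and the left-invariant vector field $Y$ are
$$\XC(t,v)=\bigl(0,\,Av+i(1-\rme^{it})\xi\bigr),\qquad Y(t,v)=(\alpha,\,\rme^{it}\eta).$$
Here $\alpha\in\R$, $\xi,\eta\in\C$, and $A$ is a real linear map of $\C$ that commutes with multiplication by $i$. Thus $A$ is multiplication by a complex number $a$, and we write
$$a=\lambda+i\mu,\qquad \det A=|a|^2,\qquad \tr A=2\lambda.$$

Assume the LARC. Then $\alpha\neq0$, since otherwise both fields are tangent to $\{t=0\}$. Replacing $u$, $\Omega$, $\eta$ by $\alpha u$, $\alpha\Omega$, $\eta/\alpha$, we can normalize the system so that $\alpha=1$.

\begin{proposition}\label{normal}
If $\Sigma_{SE(2)}$ satisfies the LARC and $\alpha=1$, a diffeomorphism $(t,v)\mapsto(t,z)$ of $S^1\times\C$ transforms it into
\begin{align}
\dot t&=u, & \dot z&=\rme^{it}-1 && \mbox{if } a=0,\label{constant}\\
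\dot t&=u, & \dot z&=az+\rme^{it} && \mbox{if } a\neq0.\label{linear}
\end{align}
\end{proposition}

\begin{proof}
The variable $w=v-i(1-\rme^{it})\eta$ satisfies
$$\dot w=aw+ic(1-\rme^{it}),\qquad c=\xi+a\eta.$$
If $c=0$, both fields would be tangent to $\{w=0\}$. So $c\neq0$, and $z=iw/c$ satisfies $\dot z=az+\rme^{it}-1$. When $a\neq0$, take $z-1/a$ as the new variable.
\end{proof}

\section{The associated control-affine system on $\C$}

Throughout this section $a\neq0$. Along the solutions of (\ref{linear}), the variable $x=\rme^{-it}z$ obeys
\begin{equation}
\dot x=(a-iu)x+1,\qquad u\in\Omega. \tag{$\Sigma_{\C}$}
\end{equation}
For a constant control with $iu\neq a$, the solutions are
\begin{equation}\label{flow}
\varphi(s,x,u)=p_u+\rme^{(a-iu)s}(x-p_u),\qquad p_u=\frac{1}{iu-a}.
\end{equation}

\subsection{The orbits of an equilibrium}

Fix $u_0\in\Omega\setminus\{0,\mu\}$. The equilibria $p=p_{u_0}$ and $q=p_0$ are distinct. Let $P^\pm=\OC^\pm(p)\subset\C$. To see that these sets are open, we leave $p$ along a short arc and then let each point of the arc turn around $p$ until it reaches a prescribed ray.

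\begin{proposition}\label{open}
The sets $P^+$ and $P^-$ are open. Moreover, $P^+=\C$ if $\lambda\geq0$, and $P^-=\C$ if $\lambda\leq0$.
\end{proposition}

\begin{proof}
Fix a sign $\sigma=\pm1$ and put $\omega=\mu-u_0\neq0$. Starting at $p$, use the control $0$ for time $\sigma s$ and then the control $u_0$ for time $r$. By (\ref{flow}),
$$p+\rme^{(\lambda+i\omega)r}\gamma(s)\in P^\sigma\quad\mbox{for } s\geq0,\ \sigma r\geq0,\qquad\mbox{where }\gamma(s)=(\rme^{\sigma as}-1)(p-q).$$
Since $\gamma(s)/s$ has a nonzero limit at $0$, there are $\varepsilon>0$ with $\gamma(\varepsilon)\neq0$ and a continuous function $\vartheta:[0,\varepsilon]\to\R$ with $\gamma(s)=|\gamma(s)|\rme^{i\vartheta(s)}$. As $\vartheta$ is bounded, there is a closed interval $J$ of length $2\pi$ such that
$$r(s,\beta)=\frac{\beta-\vartheta(s)}{\omega}$$
has sign $\sigma$ on $[0,\varepsilon]\times J$. For each $\beta\in J$, the path
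$$s\in[0,\varepsilon]\ \longmapsto\ p+\rme^{\lambda r(s,\beta)}|\gamma(s)|\,\rme^{i\beta}$$
therefore lies in $P^\sigma$. It starts at $p$, stays on the ray of direction $\rme^{i\beta}$, and ends at a distance from $p$ of at least $\delta=|\gamma(\varepsilon)|\min_{\beta\in J}\rme^{\lambda r(\varepsilon,\beta)}>0$. By the intermediate value theorem, $P^\sigma$ contains the open disc $N$ of center $p$ and radius $\delta$. So $P^\sigma$ is the union of the open sets $\varphi(\sigma s,N,\bu)$, $s\geq0$, $\bu\in\UC$.

If $\sigma\lambda>0$ and $x\in\C$, then $\varphi(-\sigma s,x,u_0)\in N$ for large $s$ by (\ref{flow}), and so $x\in P^\sigma$.

If $\lambda=0$, the controls $u_0$ and $0$ produce all rotations about $p$ and about $q$, in either direction of time. The half-turns about these points compose to the translation by $2(q-p)$, so $P^\sigma$ is unbounded. Being path connected and containing $p$, it meets every circle centered at $p$. By rotation it contains all these circles, and $P^\sigma=\C$.
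\end{proof}

\subsection{Invariant subsets}

For $\lambda\neq0$ put $\rho=1/|\lambda|$. We write $\langle z,w\rangle=\re(z\bar w)$ for the Euclidean inner product.

\begin{proposition}\label{invariance}
If $\lambda\neq0$, every solution of {\rm(\ref{linear})} satisfies:
\begin{itemize}
\item[(i)] if $|z(0)|\leq\rho$ and $\lambda s\leq0$, then $|z(s)|\leq\rho$;
\item[(ii)] if $|z(0)|=\rho$ and $\lambda s\geq0$, then $\langle z(s),\rme^{i\mu s}z(0)\rangle\geq\rho^2$, and hence $|z(s)|\geq\rho$.
\end{itemize}
\end{proposition}

\begin{proof}
By variation of constants,
$$|z(s)-\rme^{as}z(0)|=\left|\int_0^s\rme^{a(s-r)}\rme^{it(r)}\,dr\right|\leq\rho\,|\rme^{\lambda s}-1|.$$
In case (i) this gives $|z(s)|\leq\rho\,\rme^{\lambda s}+\rho(1-\rme^{\lambda s})=\rho$. In case (ii) the inner product is at least $\rho^2\rme^{\lambda s}-\rho^2(\rme^{\lambda s}-1)=\rho^2$.
\end{proof}

Let $P=P^+$ if $\lambda<0$, and $P=P^-$ if $\lambda>0$. Since $|x|=|z|$ and $|p|=1/|a-iu_0|\leq\rho$, item (i) yields
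\begin{equation}\label{disc}
P\subset\{x\in\C;\ |x|\leq\rho\}.
\end{equation}

\section{Controllability and control sets of LCSs on $SE(2)$}

We can now prove \cite[Theorem 4.1]{ADO}. The condition $\mu\in\alpha\Omega$ below is written there as $\mu\in\Omega$, the proof being carried out with the normalization $\alpha=1$.

\begin{theorem}\label{main}
Let $\Sigma_{SE(2)}$ be a one-input LCS on $SE(2)$, with $\Omega=[u^-,u^+]$ and $u^-<0<u^+$, that satisfies the LARC.
\begin{itemize}
\item[1.] If $\det A=0$, there are infinitely many control sets, and all have empty interior.
\item[2.] Suppose that $\det A\neq0$.
\begin{itemize}
\item[2.1.] If $\tr A=0$, the system is controllable.
\item[2.2.] If $\tr A<0$, there is exactly one control set. It is compact and has nonempty interior.
\item[2.3.] If $\tr A>0$, exactly one control set $\CC$ has nonempty interior, and it is open and bounded. If $\mu\in\alpha\Omega$ and $\mu\neq0$, then $\partial\CC$ contains a periodic orbit that is a control set. If $\mu=0$, every singularity of $\XC$ lies in $\partial\CC$ and is a one-point control set.
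\end{itemize}
\end{itemize}
\end{theorem}

We normalize $\alpha=1$ and treat the two forms of Proposition \ref{normal} in turn.

\subsection{The case $\det A=0$}

Along the solutions of (\ref{constant}), the function $\re z$ has derivative $\cos t-1\leq0$. By Lemma \ref{monotone}, each control set lies in one of its level sets, and so has empty interior. Each point $(0,z)$ is an equilibrium for $u=0$, so each level set contains a control set. This proves item 1.

\subsection{The case $\det A\neq0$}

In the coordinates $(t,x)$, the system consists of $\dot t=u$ and $\Sigma_\C$.

\paragraph{Existence.} Since $u_0\neq0$, the circle $S^1\times\{p\}$ is a periodic orbit, so all its points have the same orbits as $g_0=(0,p)$. The time-$s$ map of a control $\bu$ sends this circle onto $S^1\times\{\varphi(s,p,\bu)\}$. Hence
$$\OC^\pm(g_0)=S^1\times P^\pm.$$
Now apply Proposition \ref{open}. If $\lambda=0$, both orbits are the whole group, so any point can be steered to any other through $g_0$. This proves 2.1. If $\lambda\neq0$, Lemma \ref{formula} gives a control set with nonempty interior, namely
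$$\CC=S^1\times\overline{P}\quad\mbox{if }\lambda<0,\qquad\qquad\CC=S^1\times P\quad\mbox{if }\lambda>0.$$
By (\ref{disc}), the first is compact and the second is open and bounded.

\paragraph{Uniqueness.} Let $\lambda\neq0$ and $V(t,x)=\dist(x,P)$. In time $s$, the distance between two solutions of $\Sigma_\C$ with the same control is multiplied by $\rme^{\lambda s}$, and $P$ is mapped into itself when $\lambda s\leq0$. So every trajectory $g(\cdot)$ satisfies
$$V(g(s_0+s))\leq\rme^{\lambda s}\,V(g(s_0))\qquad\mbox{for } s_0\in\R,\ \lambda s\leq0.$$
By Lemma \ref{monotone}, $V$ is constant on any control set $D$. The same inequality, applied to a forward trajectory in $D$, shows that the constant is zero. Therefore
\begin{equation}\label{closure}
D\subset\overline{\CC}\qquad\mbox{for every control set } D.
\end{equation}
If $\CC$ is closed, or if $D$ has nonempty interior, it follows that $D$ meets $\CC$, and so $D=\CC$. This proves 2.2 and the first assertion of 2.3.

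\paragraph{The boundary.} Let $\lambda>0$ and $\mu\in\Omega$. Then $p_\mu=-\rho$, and we put $\Gamma=S^1\times\{-\rho\}$. If $\mu\neq0$, this circle is a periodic orbit of the control $\mu$. If $\mu=0$, it is the set of singularities of the drift, which reads $(0,\lambda x+1)$ in our coordinates.

Since $P$ is open, (\ref{disc}) shows that $-\rho\notin P$. On the other hand, $\varphi(s,p,\mu)$ belongs to $P$ for $s\leq0$ and tends to $-\rho$ as $s\to-\infty$. Hence $\Gamma\subset\partial\CC$.

Let $D$ be the control set containing a given point $g_1=(t_1,-\rho)$ of $\Gamma$. On $D$ we have $|x|\leq\rho$ by (\ref{disc}) and (\ref{closure}). We also have $|x|\geq\rho$ by Proposition \ref{invariance}(ii), because $D\subset\overline{\OC^+(g_1)}$. So $|x|=\rho$ on $D$. Differentiating along a trajectory that starts at $(t,x)\in D$ and stays in $D$, we get
$$0=\frac12\,\frac{d}{ds}\Big|_{s=0^+}|x(s)|^2=\lambda|x|^2+\re x=\rho+\re x.$$
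Thus $x=-\rho$, that is, $D\subset\Gamma$.

If $\mu\neq0$, then $D$ contains the periodic orbit $\Gamma$, and so $D=\Gamma$. If $\mu=0$, Proposition \ref{invariance}(ii) says that $\overline{\OC^+(g_1)}$ lies in the closed set $\{\langle z,-\rho\,\rme^{it_1}\rangle\geq\rho^2\}$. On $\Gamma$ we have $z=-\rho\,\rme^{it}$, and this inequality becomes $\cos(t-t_1)\geq1$. Hence $D=\{g_1\}$, and the proof of Theorem \ref{main} is complete. \hspace*{\fill}$\Box$

\begin{remark}
For $\det A=0$, the control sets of (\ref{constant}) are exactly the lines $\{t=0,\ \re z=b\}$, $b\in\R$. Indeed, a forward trajectory on which $\re z$ is constant has $t\equiv0$, so each control set lies in such a line. Conversely, each line consists of equilibria, and only property 2 remains to be checked. Given a real $y\neq0$ and a small $\varepsilon$ of the same sign, turn from $t=0$ to $t=\varepsilon$ with the control $u^+$ or $u^-$, and then use $u=0$ for time $y/\sin\varepsilon$. This leads from $(0,z)$ to $(\varepsilon,z+iy+O(\varepsilon))$.
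\end{remark}

\end{document}
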